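# Memorization and the Size of the Blessing in Misspecified Models of Molecular Fitness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generative model of evolutionary sequences can estimate fitness better than the true data distribution does. Weinstein et al. [2022] explained this with a theorem: fitting a misspecified log-convex model, such as a Potts model, moves the estimate strictly closer to the stationary distribution of evolution. We ask how much closer. For sequences of length $L$ related by Kingman's coalescent, the data distribution is off by order $L$ nats. A site-wise independent model that contains the true landscape removes a constant fraction of this error. We prove that a Potts model containing the true landscape removes only $O(\log^3 L)$ nats, even with infinite data. The reason is that pairwise statistics suffice to memorize a phylogeny, despite recurrent mutation and epistasis of any order. We also determine the entropy of the fit, up to logarithmic factors, for every ridge penalty and sample size. A blessing of order $L$ is restored by bounding the effects of mutations, even in a model with exponentially many parameters.

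## 1 Introduction

Fitness models are trained on sequences that share ancestors. As a result, the distribution $p_0$ of infinitely many observed sequences differs from the stationary distribution $p^\infty$, whose logarithm measures fitness. Weinstein et al. [2022, Thm. 4.1] showed that misspecification can repair part of the damage. If a log-convex model contains $p^\infty$ but not $p_0$, its maximum likelihood fit $q$ to $p_0$ has a positive *blessing*,

$$B(q):=\mathrm{KL}(p_0\|p^\infty)-\mathrm{KL}(q\|p^\infty).$$

Their leading example of a log-convex model is the Potts model.

That theorem holds for arbitrary $p_0$ and says nothing about magnitude. How large is the blessing when $p_0$ actually comes from a phylogeny? One might expect it to be large. A Potts model has $O(L^2)$ parameters, while $p_0$ lives in a simplex of exponential dimension and has correlations of every order. We show that this expectation is wrong.

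**Technical summary** First, we write the blessing as a difference of entropies (Sec. 2). Second, we bound the entropy of a Potts fit by the number of substitutions *per site* on a tree, up to logarithms. Under Kingman's coalescent this gives a blessing of $O(\log^3L)$ (Sec. 3). Third, we show that for every exchangeable phylogeny without dust, the Potts fit approaches $p_0$ in per-site transport distance, and its blessing is $o(L)$ whether or not the landscape is pairwise (Sec. 4). Fourth, under Kingman's coalescent with $N$ sequences and ridge penalty $\kappa$, we show that the fit has entropy $\min\{L,\sqrt{\kappa L},\kappa N\}$, up to logarithmic terms (Sec. 5).

## 2 Models of Evolution and Estimation

Sequences have length $L\ge2$ over an alphabet of size $A\ge2$. We write $d$ for Hamming distance and $S$ for Shannon entropy.

**Joint fitness and phylogeny models** We use the framework of Weinstein et al. [2022]. Sequences evolve along a phylogeny $\mathbf H$ by a continuous-time Markov chain with stationary distribution $p^\infty\propto\exp(\beta f)$, where $f$ is log fitness.

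**Assumption 2.1** (Bounded rates). *The chain is reversible and changes one site at a time. Every single-site substitution has rate in $[\rho_-,\rho_+]$, where $0<\rho_-<\rho_+$ do not depend on $L$.*

Rates may depend on the whole sequence, so epistasis of any order is allowed. The dynamics of Sella and Hirsh [2005] qualify when population-scaled mutation effects are bounded. Throughout, $c,C>0$ depend only on $A,\rho_-,\rho_+$ and may change between occurrences. With $\gamma=\log(\rho_+/\rho_-)$,

$$|\log p^\infty(x)-\log p^\infty(y)|\le\gamma\, d(x,y),\qquad p^\infty(x)\le\big(1+(A-1)e^{-\gamma}\big)^{-L}.\tag{1}$$

The first bound is detailed balance, and the second follows by summing $p^\infty(y)\ge p^\infty(x)e^{-\gamma d(x,y)}$ over $y$. In particular, $S(p^\infty)\ge cL$.

**Assumption 2.2** (Exchangeability). *The coalescence times $T_{ij}\in(0,\infty)$ of distinct leaves form an exchangeable random ultrametric whose law does not depend on $L$.*

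On each finite subtree, the root sequence is drawn from $p^\infty$. Stationarity makes these laws consistent. The leaves $X_1,X_2,\ldots$ are then i.i.d. given a random distribution $p_0$, with $\mathbb Ep_0=p^\infty$. Let $\hat p_N$ be the empirical distribution of $X_{1:N}$, and set $\hat p_\infty=p_0$.

Write $\mathbf H_n$ for the subtree spanned by the first $n$ leaves, $\ell_n$ for its total branch length, and $\tau_n=\min_{j\le n}T_{j,n+1}$. In Kingman's coalescent, each pair of lineages merges at rate one.

**Potts fits** Let $\phi(x)\in\{0,1\}^{AL}$ be the one-hot encoding. A Potts model is

$$q_\theta(x)\propto\exp\big(h^\top\phi(x)+\phi(x)^\top J\phi(x)\big),$$

where $J$ is symmetric with zero within-site blocks. The site-wise independent (SWI) model has $J=0$. For $\kappa\ge0$, define

$$\mathcal L_\kappa(p)=\inf_\theta\big\{\mathbb E_p[-\log q_\theta(X)]+\kappa\|J\|_F^2\big\}.\tag{2}$$

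Let $\hat q_{\kappa,N}$ be the resulting fit to $\hat p_N$. For $\kappa>0$ it is the minimizer, with fields $-\infty$ for unobserved letters. For $\kappa=0$ it is the maximum entropy distribution with the pair marginals of the data, which equals the maximum likelihood fit whenever that exists.

**Blessing as entropy** Expanding the two divergences gives

$$B(q)=S(q)-S(p_0)+\beta\,(\mathbb E_qf-\mathbb E_{p_0}f).\tag{3}$$

Maximum likelihood in an exponential family matches the sufficient statistics. If the family contains $p^\infty$, the last term therefore vanishes.

**SWI example** The SWI fit $q_{\rm SWI}$ is the product of the site marginals of $p_0$. Since $-\log u\ge1-u$, Lemma A.1 gives, under Kingman's coalescent,

$$\mathbb ES(q_{\rm SWI})\ge\mathbb E\,d(X_1,X_2)\ge cL.\tag{4}$$

## 3 The Size of the Blessing

We begin with a deterministic result: a Potts model can place substantial mass on every sequence of a tree at once, provided no site changes often.

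**Theorem 3.1** (Parsimony bound). *Label the nodes of a rooted tree with sequences. Suppose the tree has $m\ge1$ edges, every node is within $k$ edges of the root, and no site changes along more than $s\ge1$ edges. Let $\delta(x)$ be the Hamming distance from $x$ to the nearest label. Then some Potts model satisfies, for all $x$,*

$$-\log q_\theta(x)\le\log2+8\big(sk+2\delta(x)\big)\log(4AL),\qquad\|J\|_F^2\le64\,m\log^2(4AL).\tag{5}$$

*For a tree of any height, the same holds with $sk$ replaced by $s\log_2^2(m+1)$.*

*Proof.* Let $D$ have one column $\phi(\text{child})-\phi(\text{parent})$ for each edge. Set

$$K=I+DD^\top/s,\qquad u(x)=\phi(x)-\phi(\text{root}),\qquad\lambda=16\log(4AL),$$

$$q(x)=\mathcal Z^{-1}\exp\big(-\tfrac\lambda2u(x)^\top K^{-1}u(x)\big).$$

This is a Potts model whose couplings are the between-site blocks of $\frac\lambda2(I-K^{-1})$. The matrix $I-K^{-1}$ has rank at most $m$ and eigenvalues in $[0,1)$, which bounds $\|J\|_F^2$.

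Write $u(x)=Dv+r$, where $v$ is the indicator of the path from the root to the nearest label. Then $\|v\|^2\le k$ and $\|r\|^2=2\delta(x)$. With $U=[D/\sqrt s,\ I]$, we have $K=UU^\top$ and $u=U(\sqrt s\,v,r)$. Since $U^\top K^{-1}U$ is an orthogonal projection,

$$u(x)^\top K^{-1}u(x)\le sk+2\delta(x).$$

It remains to show $\mathcal Z\le2$. Let $G\sim\text{Normal}(0,K/\lambda)$ and $Q=(-\frac12,\frac12)^{AL}$. Each row of $D$ has at most $s$ nonzero entries, all $\pm1$, so $K_{ii}\le2$. Hence $\mathbb P(G\notin Q)\le2ALe^{-\lambda/16}=\frac12$. For any $u$, symmetry gives

$$\mathbb P(G\in u+Q)=e^{-\frac\lambda2u^\top K^{-1}u}\,\mathbb E\big[\cosh(\lambda u^\top K^{-1}G)\,1_Q(G)\big]\ge\tfrac12e^{-\frac\lambda2u^\top K^{-1}u}.$$

The $u(x)$ are distinct integer vectors, so the cubes $u(x)+Q$ are disjoint. Summing over $x$ gives $\mathcal Z\le2$.

For the last claim, choose a node whose removal leaves components of at most half the size. Recurse in each component, and join the chosen node to the nodes chosen next. This centroid tree has the same labels, $m$ edges, and height at most $\log_2(m+1)$. Its edges at any one level correspond to edge-disjoint paths in the original tree. Each site therefore changes along at most $s\log_2(m+1)$ of its edges. Apply the first claim to it. □

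A distribution with the same pair marginals as $p$ has entropy at most $\mathbb E_p[-\log q_\theta]$, by Gibbs' inequality. So an alignment of $N$ sequences that can be explained with $s$ changes per site has an unpenalized Potts fit of entropy $O(s\log^2N\log L)$, however the sequences are reweighted.

Linear dependence on $s$ is necessary, up to the logarithms. For $s+1$ a power of two, the $s+1$ words of the binary simplex code make $s$ sites uniform and pairwise independent. They fit on a tree with $s$ edges, and their Potts fit has entropy $s\log2$.

To pass to infinite data, we apply Thm. 3.1 to a tree of just $L$ leaves.

**Theorem 3.2** (Entropy collapse). *Under Asms. 2.1 and 2.2, for every $N\le\infty$,*

$$\mathbb ES(\hat q_{0,N})\le C\,(\mathbb E\ell_L+\log L)\log^3L.$$

*Under Kingman's coalescent, $\mathbb ES(\hat q_{0,N})\le C\log^3L$ for every $N$, and*

$$\log L-C\le\mathbb ES(p_0)\le\mathbb ES(\hat q_{0,\infty})\le C\log^3L.\tag{6}$$

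The proof is in Appx. B.2. The answer to our question follows.

**Corollary 3.3** (Size of the blessing). *Under Asm. 2.1 and Kingman's coalescent, for large $L$:*

1. *$\mathbb E\,\mathrm{KL}(p_0\|p^\infty)\ge cL$.*
2. *If $p^\infty$ is site-wise independent, then $\mathbb EB(q_{\rm SWI})\ge cL$.*
3. *If $p^\infty$ is a Potts model, then $0\le\mathbb EB(\hat q_{0,\infty})\le C\log^3L$. The same holds for the fit of any exponential family that contains both $p^\infty$ and all Potts models.*

*Proof.* Since $\mathbb Ep_0=p^\infty$, we have $\mathbb E\,\mathrm{KL}(p_0\|p^\infty)=S(p^\infty)-\mathbb ES(p_0)$. Combine Eqns. 1, 3, 4 and 6. The fit of a larger exponential family still matches pair marginals, so its entropy is at most $S(\hat q_{0,\infty})$. □

A point mass at one observed sequence has expected divergence $S(p^\infty)$ from $p^\infty$. The Potts fit to infinitely many sequences improves on this by only $O(\log^3L)$.

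Biologically, each branch leaves a signature spread over many sites. A linear function of the sequence can read that signature, and a quadratic function can then demand the remaining mutations of the branch. In machine learning terms, the Potts model acts as an associative memory for the tree.

Weinstein et al. [2022] evaluate their simulations with the reverse divergence, on an SWI landscape. By that measure the Potts fit is worse than the uniform distribution, whose error is at most $L\log A$.

**Proposition 3.4** (Reverse divergence). *Under Asm. 2.1 and Kingman's coalescent, if $p^\infty$ is site-wise independent, then $\mathrm{KL}(p^\infty\|\hat q_{0,\infty})\ge cL\log L$ with probability tending to one.*

The proof is in Appx. B.3.

## 4 Memorization

If the landscape has higher-order epistasis, the last term of Eqn. 3 need not vanish. Low entropy alone then leaves open the possibility that the fit moves mass to fitter sequences. We show that it hardly moves mass at all.

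Let $\mathcal W$ be the Wasserstein distance with cost $d$. Call the phylogeny *dust-free* if $\tau_n\to0$ in probability, meaning that a typical sequence eventually acquires arbitrarily close relatives. This includes every $\Lambda$-coalescent with $\int x^{-1}\Lambda(dx)=\infty$ [Pitman, 1999], such as those of Kingman and Bolthausen–Sznitman.

**Theorem 4.1** (Memorization). *Make Asms. 2.1 and 2.2, and let $\hat q=\hat q_{\kappa,\infty}$ with $\kappa=o(L)$. If the phylogeny is dust-free, then*

$$\mathbb E\,\mathcal W(\hat q,p_0)=o(L),\qquad\mathbb ES(\hat q)=o(L),\qquad\mathbb E|B(\hat q)|=o(L).$$

*If it is not dust-free, then $\liminf_{L\to\infty}\mathbb ES(\hat q)/L>0$.*

The proof, in Appx. B.4, finds diagnostic sites for each large clade. The pair marginals involving such a site record the average sequence of the clade. When the clade is tight, this average nearly determines its members.

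## 5 Restoring the Blessing

Potts models are regularized in practice. The next result determines how much diversity a ridge penalty retains.

**Theorem 5.1** (Scaling law). *Make Asm. 2.1 and assume Kingman's coalescent. For $\kappa>0$ and $2\le N\le\infty$, let $\Phi=\min\{L,\sqrt{\kappa L},\kappa N\}$. Then*

$$c\,\Phi\le\mathbb ES(\hat q_{\kappa,N})\le C\,(\Phi+\log L)\log^2L.$$

The proof is in Appx. B.5. Memorizing $n$ lineages costs about $\kappa n$ in penalty and leaves about $L/n$ mutations unexplained. The lower bound shows that no choice of couplings avoids this tradeoff.

For an SWI landscape, matching site marginals gives

$$\mathbb E\,\mathrm{KL}(\hat q_{\kappa,N}\|p^\infty)=S(p^\infty)-\mathbb ES(\hat q_{\kappa,N}).$$

Thus $\Phi$ measures the improvement over a single sequence. A fixed Gaussian prior on $J$ corresponds to $\kappa\propto1/N$. Even with prior precision proportional to $L$, so that $\kappa=L/N$, we get $\Phi=L/\sqrt N$. The improvement *decays* as data accumulate, until it is polylogarithmic.

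A hard bound on mutation effects behaves differently. Let $\mathcal M_\gamma$ consist of all positive distributions whose logarithm is $\gamma$-Lipschitz for $d$. This model has full dimension $A^L-1$.

**Proposition 5.2** (Bounded effects). *Make Asms. 2.1 and 2.2, with a dust-free phylogeny. If $q^*$ minimizes $\mathrm{KL}(p_0\|q)$ over $\mathcal M_\gamma$, then $\mathbb EB(q^*)\ge cL$ for large $L$.*

*Proof.* The model is compact and log-convex, and contains $p^\infty$. First-order optimality along $q_r\propto(q^*)^{1-r}(p^\infty)^r$ at $r=0$ gives $B(q^*)\ge\mathrm{KL}(p_0\|q^*)$, the inequality of Csiszár and Matúš [2003]. Every member of $\mathcal M_\gamma$ obeys the second bound in Eqn. 1, so $\mathrm{KL}(p_0\|q^*)\ge cL-S(p_0)$. Finally, $\mathbb ES(p_0)\le\mathbb ES(\hat q_{0,\infty})=o(L)$ by Thm. 4.1. □

## 6 Related Work

The closest result is Thm. 4.1 of Weinstein et al. [2022], which gives the sign of the blessing. We know of no earlier estimate of its size under a phylogeny. Phylogeny is known to distort inferred couplings [Obermayer and Levine, 2014, Rodriguez Horta and Weigt, 2021] and to produce power-law covariance spectra [Qin and Colwell, 2018].

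When each binary site changes only once, a sequence whose pairs of letters all occur in the data must label a node of the tree [Buneman, 1971]. Thm. 3.1 is an entropy counterpart that tolerates recurrent mutation. Low-rank arguments are familiar from mean-field theory [Eldan, 2018]. Here, however, paying for $n$ directions and a residual of $L/n$ stalls at order $\sqrt L$. Counting changes per site removes this barrier.

Our Gaussian packing step is the shift argument linking small-ball probabilities to metric entropy [Kuelbs and Li, 1993]. Covering bounds in terms of factorization norms appear in Alon et al. [2014]. Centroid decomposition is classical.

Pairwise models reproduce many higher-order statistics of protein families [Figliuzzi et al., 2018], and Merchan and Nemenman [2016] found pairwise sufficiency numerically in strongly coupled spin systems. Low entropy alone does not imply it, since distributions with the same pair marginals can have logarithmic and linear entropy [Albanna et al., 2017]. Thms. 3.2 and 4.1 show that shared ancestry does imply it. Reproducing higher-order statistics therefore need not indicate a pairwise fitness landscape.

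Fanthomme et al. [2022] study optimal ridge penalties for independent samples. Netti et al. [2026] report that Potts models of higher entropy better capture the neutral neighborhoods of natural proteins, which is consistent with Eqn. 3.

## 7 Discussion

Misspecification guarantees a blessing, but the blessing can be negligible. Under Kingman's coalescent, adding unconstrained pairwise terms reduces it from linear to polylogarithmic. Parameter count is a poor guide, since the far larger model $\mathcal M_\gamma$ keeps a linear blessing.

These results have limits. They are asymptotic in $L$, and the constants in Eqn. 5 are too large to be informative for typical single proteins. They concern likelihood-based fits judged by divergence and transport. They do not cover pseudolikelihood, and they do not show that rankings of single mutants fail. Under Kingman's coalescent, the exact order of the unpenalized entropy, between $\log L$ and $\log^3L$, remains open.

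## A Construction of the dynamics

Let $\rho=A\rho_+$. Independently for each site, place Poisson *marks* on the tree at rate $\rho$. Each mark carries a uniform letter and a uniform number in $[0,1]$. The site switches to that letter if the number is at most the current rate of this substitution divided by $\rho_+$. This realizes the chain.

Call a mark *forced* if its number is at most $\rho_-/\rho_+$. After a forced mark, the site carries the mark's letter regardless of the rest of the sequence.

**Lemma A.1.** *Given $\mathbf H$, the distance $d(X_i,X_j)$ has mean at most $2\rho LT_{ij}$ and stochastically dominates $\mathrm{Binomial}(L,c\min\{1,T_{ij}\})$.*

*Proof.* A differing site must have a mark on the path between the leaves. For the lower bound, condition on $X_j$. A site differs if its last mark on the path from the common ancestor to $i$ is forced and disagrees with $X_j$. These events are independent across sites, with probability $(1-e^{-\rho T_{ij}})(\rho_-/\rho_+)(1-1/A)$. □

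Since the leaves are i.i.d. given $p_0$, it follows that

$$\mathbb E\,\mathbb E_{X\sim p_0}\min_{j\le n}d(X,X_j)=\mathbb E\min_{j\le n}d(X_{n+1},X_j)\le L\,\mathbb E\min\{1,2\rho\tau_n\}.\tag{7}$$

## B Proofs

### B.1 Properties of Potts fits

Write $M_p=\mathbb E_p[\phi\phi^\top]$.

**Lemma B.1.** *The fit $\hat q$ to $p$ has the site marginals of $p$, and*

$$S(p)\le\mathcal L_\kappa(p)\le S(\hat q)\le2\mathcal L_\kappa(p),\qquad\|M_p-M_{\hat q}\|_F\le2\sqrt{\kappa L\log A}.$$

*Moreover, $\mathbb E\mathcal L_\kappa(\hat p_N)$ is nondecreasing in $N\le\infty$.*

*Proof.* The first inequality is Gibbs'. For $\kappa=0$, the moments match and maximum entropy duality gives $S(\hat q)=\mathcal L_0(p)$ [Wainwright and Jordan, 2008, Sec. 3].

For $\kappa>0$, delete at each site the letters absent from $p$. The infimum in Eqn. 2 is then attained. Stationarity gives matching site marginals and $M_p-M_{\hat q}=2\kappa\hat J$. Hence

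$$S(\hat q)=\mathbb E_p[-\log\hat q]+\langle\hat J,M_p-M_{\hat q}\rangle=\mathcal L_\kappa(p)+\kappa\|\hat J\|_F^2.$$

Both displayed claims follow from $\kappa\|\hat J\|_F^2\le\mathcal L_\kappa(p)\le L\log A$.

Finally, $\mathcal L_\kappa$ is an infimum of affine functions, so it is concave. Exchangeability gives $\mathbb E[\hat p_n\mid\hat p_N]=\hat p_N$ for $n\le N$. Apply Jensen's inequality. □

### B.2 Proof of Theorem 3.2

For $2\le n\le L$, apply Thm. 3.1 to $\mathbf H_n$, labeled by its true sequences. It has at most $2n-2$ edges. Take $s$ to be one plus the largest number of marks at any site. Given the tree, each site has $\text{Poisson}(\rho\ell_n)$ marks. Bounding the exponential of the maximum by the sum of exponentials gives

$$\mathbb Es\le1+\log L+(e-1)\rho\,\mathbb E\ell_n.$$

Each of the $n$ pendant branches has the law of $\tau_{n-1}$, so $n\mathbb E\tau_n\le n\mathbb E\tau_{n-1}\le\mathbb E\ell_n$. By Eqn. 7,

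$$\mathbb E\,\mathbb E_{p_0}\delta\le2\rho(L/n)\,\mathbb E\ell_n.$$

Taking $n=L$, the height-free form of Thm. 3.1 and Lemma B.1 prove the general bound.

For Kingman's coalescent we use the height $k$ of $\mathbf H_n$. The lineage of a given leaf takes part in the merger from $j$ to $j-1$ lineages with probability $2/j$, independently over $j$. Therefore

$$\mathbb E2^k\le n\prod_{j=2}^n(1+2/j)\le n^3.$$

The length $\ell_n$ is a sum of independent exponentials with rates $j/2$, for $1\le j<n$. So $\mathbb E\ell_n\le C\log L$, and

$$\mathbb Ee^{\ell_n/4}=\prod_{j<n}\frac{2j}{2j-1}\le\prod_{j<n}\frac{j+1}j=n.$$

Choosing $a$ with $\rho(e^a-1)=1/4$ gives $\mathbb Ee^{a(s-1)}\le Ln$. Thus $\mathbb Ek^2$ and $\mathbb Es^2$ are both at most $C\log^2L$, and so is $\mathbb E[sk]$. Eqn. 5 now yields, for every $\kappa\ge0$,

$$\begin{aligned}\mathbb E\mathcal L_\kappa(\hat p_n)&\le C(\log L+\kappa n)\log^2L,\\ \mathbb E\mathcal L_\kappa(p_0)&\le C(\log L+\kappa n+L/n)\log^2L.\end{aligned}\tag{8}$$

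Take $\kappa=0$ and $n=L$, and use Lemma B.1, for the upper bounds.

For the lower bound, $S(p_0)\ge-\log\sum_xp_0(x)^2$, so $\mathbb ES(p_0)\ge-\log\mathbb P(X_1=X_2)$. Since $T_{12}$ is exponential with rate one, Lemma A.1 gives $\mathbb P(X_1=X_2)\le\mathbb Ee^{-cL\min\{1,T_{12}\}}\le C/L$. □

### B.3 Proof of Proposition 3.4

Write $q=\hat q_{0,\infty}$. If $q$ lacks full support, the divergence is infinite. Otherwise $q$ is a Potts model with finite parameters.

Let $\pi_l$ be the site marginals of $p^\infty$. All their entries are at least $\pi_*=e^{-\gamma}/A$. Draw $X\sim q$ and pass each site independently through the kernel $(1-t)1\{a=a'\}+t\pi_l(a')$, obtaining $X^t$. This is a probability kernel for $0\le t\le b:=1+\pi_*$.

The function $g(t)=\mathbb E[-\log q(X^t)]$ is a polynomial of degree at most two, with

$$g(0)=S(q),\qquad g(1)=S(p^\infty)+\mathrm{KL}(p^\infty\|q),\qquad g(b)\ge0.$$

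For $0<t<1$, Gibbs' inequality bounds $g(t)$ below by the entropy of $X^t$. This is at least its conditional entropy given $X$, so $g(t)\ge L\pi_*t\log(1/t)$. Lagrange interpolation at $0,t,b$ gives

$$g(1)=-\frac{(1-t)\pi_*}{tb}g(0)+\frac{\pi_*}{t(b-t)}g(t)+\frac{1-t}{b(b-t)}g(b)\ge\frac{\pi_*}{tb}\big(g(t)-g(0)\big).$$

At $t=L^{-1/2}$, this is at least $cL\log L-\sqrt L\,S(q)$. By Thm. 3.2, $S(q)\le\sqrt L$ with probability tending to one. Subtract $S(p^\infty)\le L\log A$. □

### B.4 Proof of Theorem 4.1

*Outline: We choose one diagnostic site for each of finitely many tight clades. From these we build a pairwise statistic that controls transport distance. We show that it is small under $p_0$, and hence under $\hat q$.*

**Diagnostic sites** Assume the phylogeny is dust-free and fix $\epsilon\in(0,1)$. Choose $k\ge2$, then $\eta>0$, then $n\ge k$, all independent of $L$, so that

$$\mathbb P(\tau_k>\epsilon)\le\epsilon,\qquad\mathbb P(\epsilon<T_{12}\le\epsilon+\eta)\le\frac\epsilon{k^3},\qquad\frac1{n+1}+k\,\mathbb E\min\{1,\rho\tau_n\}\le\frac\epsilon{k^2}.$$

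Let $\mathcal I$ contain the least member of each class of $\{1,\ldots,k\}$ under the equivalence relation $T_{ij}\le\epsilon$. Let $\mathbf H^+$ be $\mathbf H_n$, extended above its root to time $\epsilon+\eta$ if necessary. For $j\in\mathcal I$, let $\sigma_j$ be the ancestral line of $j$ during the times $(\epsilon,\epsilon+\eta]$. Let $V_j$ be the set of sites that change exactly once on $\mathbf H^+$, with that change on $\sigma_j$.

A site lies in $V_j$ if its only mark is on $\sigma_j$, is forced, and disagrees with the top sequence. Given the tree and the top sequence, this happens independently across sites with probability

$$(A-1)\rho_-\eta\,\exp\big(-\rho\,\text{length}(\mathbf H^+)\big)>0.$$

The law of this quantity does not depend on $L$. So for some $a\in(0,1)$ and all large $L$, the event $\mathcal G=\{|V_j|\ge aL\text{ for all }j\in\mathcal I\}$ has probability at least $1-\epsilon$.

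On $\mathcal G$, choose independent uniform sites $l_j\in V_j$. Let $e_j(x)$ indicate that $x$ has the new letter at $l_j$, and put $\nu=\sum_{j\in\mathcal I}e_j$. For a distribution $r$, define

$$R(r)=\mathbb E_{X\sim r}\Big[(1-\nu(X))^2+\frac1L\sum_{j\in\mathcal I}e_j(X)\,d(X,X_j)\Big].$$

**$R$ controls transport** Send $x$ to $X_j$ if $e_j(x)=\nu(x)=1$, and to a fixed sequence if $\nu(x)\ne1$. Under $r$, this costs at most $LR(r)$. Also,

$$\sum_j\big|\mathbb E_re_j-r(e_j=\nu=1)\big|=\mathbb E_r[\nu1\{\nu\ge2\}]\le2R(r).$$

Site marginals match, so $\mathbb E_{\hat q}e_j=\mathbb E_{p_0}e_j$. The images of $\hat q$ and $p_0$ are therefore within total variation $2R(\hat q)+2R(p_0)$. Hence

$$\mathcal W(\hat q,p_0)/L\le3R(\hat q)+3R(p_0).\tag{9}$$

**$R(p_0)$ is small** Condition on $\mathbf H^+$, the sequences along it, and the $l_j$. The remaining leaves are exchangeable with limiting empirical distribution $p_0$. So in computing $\mathbb E[1_{\mathcal G}R(p_0)]$ we may take $X=X_{n+1}$. Consider three exceptional events.

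1. Some $j\le k$ has $T_{j,n+1}\in(\epsilon,\epsilon+\eta]$. This has probability at most $\epsilon/k^2$.
2. Leaf $n+1$ joins strictly above the root of $\mathbf H_n$. At most one of $n+1$ leaves is such an outgroup to the others, so this has probability at most $1/(n+1)$.
3. Event 2 fails, and some $l_j$ is marked on the pendant branch of $n+1$. These marks are independent of the chosen sites given the tree, so this has probability at most $k\,\mathbb E\min\{1,\rho\tau_n\}$.

Their total probability is at most $2\epsilon/k^2$, and the integrand of $R$ never exceeds $2k^2$.

Outside these events, the ancestral line of $n+1$ contains $\sigma_j$ if $T_{j,n+1}\le\epsilon$ and avoids it otherwise. Thus $e_j(X_{n+1})=1\{T_{j,n+1}\le\epsilon\}$. At most one of these indicators is nonzero, and all vanish with probability at most $\epsilon$. Lemma A.1 bounds the expected distance term by $2\rho\epsilon$. Therefore

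$$\mathbb E[1_{\mathcal G}R(p_0)]\le(5+2\rho)\epsilon.$$

**$R(\hat q)$ is small** Let $\Delta=M_{\hat q}-M_{p_0}$. Expand $R(\hat q)-R(p_0)$ using $d(X,X_j)=L-\phi(X)^\top\phi(X_j)$, and average over the $l_j$. Single-site terms cancel. At most $k^2$ terms remain. Up to sign, each is an average of $\Delta$ over a submatrix with at least $aL$ rows and $aL$ columns. By Cauchy–Schwarz and Lemma B.1, their sum is at most

$$k^2\|\Delta\|_F/(aL)=o(1).$$

With Eqn. 9, this gives $\limsup\mathbb E\,\mathcal W(\hat q,p_0)/L\le C\epsilon$. Let $\epsilon\to0$.

**Entropy and blessing** For any $r$ and $n$, let $t_r=\mathbb E_r\min_{j\le n}d(X,X_j)/L$. Describe $X$ by its nearest leaf and then by its differences from that leaf, site by site. Concavity of entropy gives

$$S(r)\le\log n+L\psi(t_r),\qquad\psi(t)=-t\log t-(1-t)\log(1-t)+t\log A.$$

Eqn. 7 bounds $\mathbb Et_{p_0}$, and $t_{\hat q}\le t_{p_0}+\mathcal W(\hat q,p_0)/L$. Use Jensen's inequality, and let $L\to\infty$ and then $n\to\infty$. This shows that $\mathbb ES(p_0)$ and $\mathbb ES(\hat q)$ are $o(L)$. By Eqns. 1 and 3,

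$$|B(\hat q)|\le S(\hat q)+S(p_0)+\gamma\,\mathcal W(\hat q,p_0),$$

which proves the claim for $B$.

**Converse** By martingale convergence, $\mathbb ES(p_0)$ is the limit of the conditional entropy of $X_{n+1}$ given $X_{1:n}$. Condition further on the tree, and on the positions and numbers (but not letters) of the marks on the pendant branch of $n+1$. Sites whose last mark there is forced then have independent uniform letters. Hence

$$\mathbb ES(p_0)\ge cL\lim_n\mathbb E\min\{1,\tau_n\}.$$

The limit exists by monotonicity, and is positive unless the phylogeny is dust-free. Finally, $S(\hat q)\ge S(p_0)$. □

### B.5 Proof of Theorem 5.1

*Outline: A Potts model that favors two sequences must also favor their recombinants, unless its couplings are large in the direction separating them. A coalescent supplies many nearly orthogonal such directions.*

By Lemma B.1, it suffices to bound $\mathbb E\mathcal L_\kappa(\hat p_N)$.

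**Recombination** Let $F=-\log q_\theta\ge0$. Given sequences $x,x'$, set $z=\phi(x)-\phi(x')$. Form $Y$ by copying each site from $x$ or $x'$ according to independent fair coins. Because $J$ has zero within-site blocks,

$$\mathbb EF(Y)=\tfrac12\big(F(x)+F(x')\big)+\tfrac14z^\top Jz.$$

Gibbs' inequality gives $\mathbb EF(Y)\ge d(x,x')\log2$. Thus

$$F(x)+F(x')\ge2d(x,x')\log2-\tfrac12z^\top Jz.\tag{10}$$

**Sibling pairs** Fix $2\le n\le L$. Call two leaves of $\mathbf H_n$ a *good pair* if the first merger of each is with the other, at a time in $[1/(2n),1/n]$. While both are unmerged, they merge together at rate one, and the total rate of mergers involving either is at most $2n$. So a given pair is good with probability at least $e^{-2}/(2n)$. The expected number of good pairs is at least $cn$, and their connecting paths are disjoint.

Index the good pairs by $i$, with distances $d_i$ and difference vectors $z_i$. Set $Z=\sum_iz_iz_i^\top$. Lemma A.1 gives $\mathbb E\sum_id_i\ge cL$.

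Let $U_i$ be the set of sites marked on the path of pair $i$. Given the tree, the events $\{l\in U_i\}$ are independent, each with probability at most $2\rho/n$. Since $|z_i^\top z_j|\le2|U_i\cap U_j|$, binomial second moments give

$$\mathbb E\|Z\|_F^2=\mathbb E\sum_{i,j}(z_i^\top z_j)^2\le Cn\Big(\frac Ln+\frac{L^2}{n^2}\Big)+Cn^2\Big(\frac L{n^2}+\frac{L^2}{n^4}\Big)\le\frac{CL^2}n.$$

Because $F\ge0$, we may discard the other leaves and weight the good pairs by any $w\in[0,1]$. Summing Eqn. 10 and minimizing over $J$,

$$\mathcal L_\kappa(\hat p_n)\ge\frac{2w\log2}n\sum_id_i-\frac{w^2\|Z\|_F^2}{16\kappa n^2}.$$

The expectation is at least $c_1wL/n-C_1w^2L^2/(\kappa n^3)$ for constants $c_1,C_1>0$. Choosing $w=\min\{1,c_1\kappa n^2/(2C_1L)\}$ gives

$$\mathbb E\mathcal L_\kappa(\hat p_n)\ge c\min\{L/n,\kappa n\}.\tag{11}$$

**Choosing the resolution** Let $n_*=\min\{N,\sqrt{L/\kappa}\}$, so that $\Phi=\min\{L,\kappa n_*\}$. We use monotonicity in the sample size (Lemma B.1) in each of three cases.

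If $n_*<2$, then $\kappa>L/4$ and $\Phi\ge L/2$. The upper bound follows from $\mathcal L_\kappa\le L\log A$, and the lower bound from Eqn. 11 with $n=2$.

If $n_*>L$, then $\kappa<1/L$ and $\Phi<1$. The upper bound is the second line of Eqn. 8 with $n=L$. The lower bound follows from $\mathbb E\mathcal L_\kappa(\hat p_2)\ge\mathbb P(X_1\ne X_2)\log2\ge c$.

Otherwise take $n=\lfloor n_*\rfloor$. Then $\Phi/2\le\kappa n\le\Phi$ and $\kappa n\le L/n$, so Eqn. 11 gives the lower bound. If $n_*=N$, the first line of Eqn. 8 gives the upper bound. If not, then $L/n\le2\Phi$ and the second line gives it. □
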